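# Joint Pricing and Inventory Control with Fixed Ordering Cost: PSPACE-Hardness and the Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the finite horizon model of Chen and Simchi-Levi, in which a firm sets prices and orders for one product, demands are independent across periods, shortages are backlogged, and each order incurs a fixed cost. We let the inventory serve a fixed number $N$ of separately priced markets; the original model has $N=1$. A policy is judged by its *loss*, the expected profit it gives up relative to a firm that can adjust its stock freely. Instances have time dependent data written in binary, finitely supported perturbations, and piecewise linear revenues and inventory costs.

For additive demand, the optimal loss can be approximated within a factor $1+\varepsilon$ in polynomial time. For multiplicative plus additive demand, approximating it within some constant factor greater than one is PSPACE-hard, already for $N=1$. The factor $2-\varepsilon$ is PSPACE-hard when $N$ is a large enough constant. Conversely, for every fixed $N$ an $(s,S,p)$ policy within a factor $2+\varepsilon$ can be computed in polynomial time. Both algorithms allow an exponentially small additive error. Thus, unless $\mathrm P=\mathrm{PSPACE}$, two is the approximation threshold over all fixed $N$, and $(s,S,p)$ policies reach it.

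## 1 Introduction

Structural results are valued in inventory theory because they replace a dynamic program by a few numbers per period. The best known example is the $(s,S)$ policy of Scarf [18]. When the firm also controls its price and there is no fixed cost, Federgruen and Heching [4] obtain an equally simple answer. For the model with both pricing and a fixed cost $k$, Thomas [21] proposed the $(s,S,p)$ policy, in which orders follow an $(s,S)$ rule and the price depends on the stock. He saw that this policy can fail when only a few prices are available, and he expected an interval of prices to remove the difficulty.

Chen and Simchi-Levi [2] confirmed this for additive demand and refuted it for general demand. In the general case they proved that the profit-to-go function is symmetric $k$-concave. This determines the ordering decision outside one interval of inventory levels, but it does not describe the prices. The $(s,S,p)$ policy is optimal again in stationary infinite horizon models; see Chen and Simchi-Levi [3] and Huh and Janakiraman [11]. For the finite horizon, two questions remain. Does a usable description of optimal, or nearly optimal, policies exist? If not, how well can a usable policy perform?

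The literature on approximation suggests that the first answer should be yes, since the state is one number and demands are independent. Halman et al. [7] show that the problem with exogenous demand and convex costs is #P-hard to solve exactly but has a fully polynomial approximation scheme. Such schemes also exist for lot sizing with exogenous demand [9] and for broad classes of convex or monotone programs with a scalar state [6, 8]. The hardness of approximation in [6, Theorem 10.1] uses dependence between periods.

Other guarantees are known for particular policies. Without pricing, Levi and Shi [13] obtain the factor 3 with a fixed cost, and Shi et al. [20] obtain the factor 4 with capacities. Both allow correlated demands. With pricing, Lu, Song and Yang [14] and Hu, Lu and Song [10] bound the profit gap of structured heuristics. We know of no constant factor guarantee, and no constant factor hardness result, for the model of [2].

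We show that the line drawn in [2] between additive and general demand also separates tractable problems from intractable ones. The following statements concern the loss, a fixed number $N$ of markets, and the finitely described instances of Section 2. The algorithms have an exponentially small additive error.

- With **additive demand**, the factor $1+\varepsilon$ is achievable in polynomial time.
- With **general demand and a single price**, some constant factor above one is PSPACE-hard. Unless $\mathrm{PSPACE}=\mathrm{MA}$, nearly optimal policies cannot even be represented by circuits of polynomial size.
- With **general demand**, an $(s,S,p)$ policy achieves the factor $2+\varepsilon$ in polynomial time. The factor $2-\varepsilon$ is PSPACE-hard once $N$ is large enough.

The hardness theorem is our main result. Its proof shows that multiplicative noise can force a firm with an interval of prices to behave as if it had only two. The discreteness that Thomas hoped to exclude therefore returns. The hard instances have time dependent data and exponentially large numbers, and their multiplicative and additive perturbations are dependent within a period. All of this is permitted in [2]. We do not determine the exact threshold for $N=1$.

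Section 2 describes the model and Section 3 treats additive demand. Section 4 proves the hardness theorem, and Section 5 constructs the matching $(s,S,p)$ policy. Section 6 draws further consequences for a single price. Section 7 discusses extensions and limitations.

## 2 The Model

There are $T$ periods. In each period at most $N$ markets are open, and all are served from one inventory. As in [2], we use expected demands rather than prices as decision variables. In period $t$ the firm chooses the vector $d$ of expected demands from a compact box $\mathcal D_t$.

**Assumption 1** *The demand in market $i$ is $\alpha_{ti}d_i+\beta_{ti}$, where $E\{\alpha_{ti}\}=1$ and $E\{\beta_{ti}\}=0$. The random vectors $(\alpha_t,\beta_t)$ are independent over $t$.*

We write $\xi_t(d)=\sum_i(\alpha_{ti}d_i+\beta_{ti})$ for total demand. Demand is **additive** if every $\alpha_{ti}$ equals one.

**Assumption 2** *The price $p_{ti}(d_i)$ is continuous and strictly decreasing, and $R_{ti}(d_i)=d_i\,p_{ti}(d_i)$ is concave. We put $R_t(d)=\sum_iR_{ti}(d_i)$.*

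Raising the inventory from $x$ to $y>x$ costs $k+c_t(y-x)$. The period ends with inventory $y-\xi_t(d)$, on which a holding or backlogging cost $h_t$ is charged. Let $c_{T+1}=0$.

**Assumption 3** *The function $h_t$ is convex, and $(c_t-c_{t+1})x+h_t(x)\to\infty$ as $|x|\to\infty$. The expectations in the dynamic program below are finite.*

Define

$$\pi_t(y,d)=R_t(d)-c_ty+E\{c_{t+1}(y-\xi_t(d))-h_t(y-\xi_t(d))\},$$

and let $\pi_t^*=\max\pi_t$ and $L_t=\pi_t^*-\pi_t$. The function $L_t$ is nonnegative, convex and lower semicontinuous (lsc). By Jensen's inequality it tends to infinity with $|y|$, uniformly in $d$.

Rearranging the variable costs, as in Veinott [22], shows that the expected profit of a policy equals

$$c_1x_1+\sum_{t=1}^T\pi_t^*-E\Big\{\sum_{t=1}^T\big(k\mathbf 1(y_t>x_t)+L_t(y_t,d_t)\big)\Big\}.$$

The first two terms are the profit of a firm that pays no fixed cost and may return stock at the current unit cost. We call the last expectation the **loss** of the policy.

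Introduce the pricing and ordering operators

$$(\mathcal P_tW)(y)=\min_{d\in\mathcal D_t}\big[L_t(y,d)+E\{W(y-\xi_t(d))\}\big],$$

$$(\mathcal OF)(x)=\min\Big\{F(x),\;k+\min_{y\ge x}F(y)\Big\}.$$

The optimal loss-to-go satisfies

$$V_{T+1}=0,\qquad V_t=\mathcal O\mathcal P_tV_{t+1}.\tag{1}$$

As usual, randomization and knowledge of past perturbations do not improve on $V_t$. An **$(s,S,p)$ policy** orders up to $S_t$ exactly when $x_t<s_t$, and sets prices as a function of $t$ and $y_t$.

An instance is **finite** if its perturbations have finite support and the functions $h_t$ and $R_{ti}$ are piecewise linear. All its data, including $x_1$, are listed as rationals in binary. Linear demand curves are covered in Section 7.

**Definition 2.1** *A class of finite instances is $\rho$-approximable if a polynomial time algorithm, given an instance and a rational $\eta>0$ in binary, returns $\hat v$ with $V_1(x_1)\le\hat v\le\rho V_1(x_1)+\eta$.*

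In a finite instance the state can be bounded. Let $\bar D$ bound all $|\xi_t(d)|$. Let $X\ge|x_1|$ exceed every breakpoint of every $h_t$ by at least $\bar D$. Each $L_t(\cdot,d)$ is nondecreasing on $[X,\infty)$. By induction, $\mathcal P_tV_{t+1}$ and $V_t$ are nondecreasing on $[X+(T-t)\bar D,\infty)$. Hence (1) remains valid when $x$ and $y$ in period $t$ are restricted to

$$I_t=[-X-(T+t)\bar D,\;X+(T+t)\bar D].$$

Every transition from $I_t$ ends in $I_{t+1}$. Our algorithms work on these intervals.

**Lemma 1** *Fix $N$ and consider a finite instance. If $W$ is a nonnegative lsc step function on $I_{t+1}$, then $\mathcal P_tW$ and $\mathcal O\mathcal P_tW$ are lsc and piecewise linear on $I_t$. These functions and the minimizing decisions can be computed in time polynomial in the sizes of the instance and of $W$.*

The proof is in Appendix A, which also bounds the lengths of the numbers arising in our algorithms.

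Following [7], we round function values geometrically. Given $\varepsilon\in(0,1]$ and $\eta>0$, put $\theta=1/\lceil4T/\varepsilon\rceil$ and $\eta_0=\eta/(6T)$. For $r\ge0$, let $\varphi(r)$ be the least number of the form $\eta_0(1+\theta)^j$, $j=0,1,\dots$, that is at least $r$. Then

$$r\le\varphi(r)\le(1+\theta)r+\eta_0.$$

Since $\varphi$ is nondecreasing and left continuous, it preserves monotonicity and lower semicontinuity.

**Lemma 2** *If $W_{T+1}=0$ and $W_t\le(1+\theta)\mathcal O\mathcal P_tW_{t+1}+2\eta_0$ for all $t$, then $W_t\le(1+\varepsilon/2)V_t+\eta/2$ for all $t$.*

**Proof.** The operators are monotone and commute with the addition of constants. Since costs are nonnegative, $\mathcal O\mathcal P_t(cW)\le c\,\mathcal O\mathcal P_tW$ for $c\ge1$. Induction gives $W_t\le(1+\theta)^{T-t+1}(V_t+2(T-t+1)\eta_0)$. Finally, $(1+\theta)^T\le1+\varepsilon/2$. ∎

## 3 Additive Demand Functions

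Rounding does not preserve $k$-convexity, so we use a different property.

**Definition 3.1** *A function $f$ on an interval is split if $f=f_\downarrow+f_\uparrow$, where both terms are nonnegative, $f_\downarrow$ is nonincreasing and $f_\uparrow$ is nondecreasing.*

Nonnegative convex functions are split. So are translates and nonnegative combinations of split functions.

**Lemma 3** *(a) A function $f$ is split if and only if every chain $x_0\le z_1\le x_1\le\dots\le z_n\le x_n$, $n\ge0$, satisfies*

$$\sum_{i=1}^nf(z_i)\le\sum_{i=0}^nf(x_i).\tag{2}$$

*In that case one may take $f_\uparrow$ to be the positive variation of $f$.*

*(b) Let $f$ be lsc and split. Let $r$ be continuous and convex on a compact interval, with minimum zero. Then $F(y)=\min_\sigma[r(\sigma)+f(y-\sigma)]$ is split.*

*(c) If $F$ is lsc and split on a compact interval, then $\mathcal OF$ is split.*

**Proof.** (a) If $f$ is split, then $f(z_i)\le f_\downarrow(x_{i-1})+f_\uparrow(x_i)$, and summing gives (2).

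Conversely, let $f_\uparrow(x)$ be the supremum of $\sum_{i=1}^n(f(z_i)-f(x_{i-1}))$ over chains with $x_n=x$. This is the positive variation. It is nondecreasing, and (2) gives $0\le f_\uparrow\le f$. Extending a chain shows that $f_\uparrow(x')\ge f_\uparrow(x)+f(x')-f(x)$ for $x'\ge x$. Hence $f-f_\uparrow$ is nonincreasing.

(b) Translate so that $r(0)=0$. Given a chain, let $\sigma_i$ be optimal at $x_i$ and put $w_i=x_i-\sigma_i$. Suppose $i<j$ and $w_i>w_j$. Exchanging $w_i$ and $w_j$ replaces $\sigma_i,\sigma_j$ by two numbers between them with the same sum, so the total cost does not rise. This is the exchange used in [2, Lemma 2]. We may therefore assume $w_0\le\dots\le w_n$.

Let $\zeta_i$ be the point of $[w_{i-1},w_i]$ nearest to $z_i$. By (2), $\sum f(\zeta_i)\le\sum f(w_i)$. The difference $z_i-\zeta_i$ is zero, or lies in $(0,\sigma_i]$, or lies in $[\sigma_{i-1},0)$. Its cost is accordingly zero, at most $r(\sigma_i)$, or at most $r(\sigma_{i-1})$. The sign of $\sigma_i$ ensures that $r(\sigma_i)$ is used at most once. Thus $F$ satisfies (2).

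(c) Put $V=\mathcal OF$. We prove (2) for $V$ by induction on $n$, the case $n=0$ being $V\ge0$.

If ordering is optimal at some $x_i$ with $i\ge1$, then $V(z_i)\le V(x_i)$, and we delete these two points. If it is optimal at $x_0$ to order up to a level $y\ge z_1$, then $V(z_1)\le V(x_0)$, and we delete these two points. Otherwise $V(x_i)=F(x_i)$ for $i\ge1$, and $V(x_0)\ge F(x_0')$ for some $x_0'\le z_1$. The claim then follows from (2) for $F$ and from $V\le F$. ∎

**Theorem 3.1** *Fix $N$. For finite instances with additive demand, one can compute a policy and a number $\hat v$ such that the loss of the policy is at most $\hat v$ and $\hat v\le(1+\varepsilon)V_1(x_1)+\eta$. The running time is polynomial in $1/\varepsilon$ and the lengths of the instance and of $\eta$.*

**Proof.** With $\sigma=\sum_id_i$ and $w=y-\sigma$,

$$-\pi_t(y,d)=\big[c_t\sigma-R_t(d)\big]+\Big[(c_t-c_{t+1})w+E\Big\{h_t\Big(w-\sum_i\beta_{ti}\Big)\Big\}\Big].$$

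Thus $L_t$ is the sum of a convex function of $d$ and a convex function of $w$, each with minimum zero. Minimizing the first for fixed $\sigma$ puts $\mathcal P_tW$ in the form of Lemma 3(b). It follows that $\mathcal O\mathcal P_t$ maps lsc split functions to split functions.

Start with $W_{T+1}=0$. Given $W_{t+1}$, compute $f=\mathcal O\mathcal P_tW_{t+1}$, its positive variation $f_\uparrow$, and $f_\downarrow=f-f_\uparrow$. Set

$$W_t=\varphi(f_\downarrow)+\varphi(f_\uparrow).$$

Since $f$ is lsc and piecewise linear, $f_\uparrow$ is left continuous and $f_\downarrow$ is right continuous. Both are therefore lsc, and $W_t$ is an lsc split step function.

Lemma 2 applies. In particular $W_t$ is at most exponentially large, so each of its two monotone parts has polynomially many steps. Appendix A gives the running time.

In period $t$, use the decisions attaining $\mathcal O\mathcal P_tW_{t+1}$. Since $W_t\ge\mathcal O\mathcal P_tW_{t+1}$, the loss-to-go of this policy is at most $W_t$. Take $\hat v=W_1(x_1)$. ∎

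## 4 General Demand Functions: Hardness

We now show that Theorem 3.1 has no counterpart for general demand, unless $\mathrm P=\mathrm{PSPACE}$.

**Theorem 4.1** *Consider the problem of distinguishing finite instances with $V_1(x_1)\le\lambda_0$ from those with $V_1(x_1)\ge\lambda_1$.*

*(a) There are constants $0<\lambda_0<\lambda_1$ for which this problem is PSPACE-hard with $N=1$.*

*(b) For every $\varepsilon\in(0,1)$ there are constants $N$ and $\lambda_1>(2-\varepsilon)\lambda_0>0$ for which it is PSPACE-hard with $N$ markets.*

*In both parts one may take $k=1$, $c_t=0$, positive demands, positive $\alpha_{ti}$, demand curves $d=1/p$, and $h_t(x)=H\operatorname{dist}(x,[0,C_t])$. The loss then equals the expected ordering, holding and backlogging cost.*

The proof starts from a discrete game. We convert it into a game with real decisions whose goal is to reach a set of *constant* size. We then use the fixed cost to charge for missing that set.

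A **subset sum game** is given by positive integers $w_0,\dots,w_n$, with each index $j\ge1$ marked as random or controlled. Bits $\chi_1,\dots,\chi_n$ are fixed in order. Random bits are independent fair coins, and controlled bits are chosen by a player who sees the earlier bits. The value of the game is the largest achievable probability that $\sum_{j\ge1}w_j\chi_j=w_0$.

Games against nature are due to Papadimitriou [17], and Haase and Kiefer [5] use subset sum games to prove hardness for decision processes with discrete actions. The next lemma is a standard consequence of Shamir's theorem [19]; see Appendix B.

**Lemma 4** *For each fixed $\delta\in(0,1)$, it is PSPACE-hard to distinguish subset sum games of value one from those of value at most $\delta$. This holds even when the weights of the random bits sum to at most $w_0$.*

A **walk** consists of an initial state $z_1$ and $M$ moves. In move $t$ the player chooses a real number $u_t$ from a given compact interval. A pair $(a_t,b_t)$ with $a_t>0$ is then drawn from a given finite distribution, independently of the past, and

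$$z_{t+1}=z_t-a_tu_t-b_t.$$

**Proposition 1** *For each $\delta\in(0,1)$ there is a constant $\nu\ge2$ with the following property. From a subset sum game one can construct in polynomial time a walk, a set $\mathcal A\ni0$ of $\nu$ nonnegative integers, and a rational $\tau\in(0,1/2)$ such that:*

*(i) if the game has value one, some strategy always achieves $z_{M+1}\in\mathcal A$;*

*(ii) if the game has value at most $\delta/3$, every strategy has $\Pr(\operatorname{dist}(z_{M+1},\mathcal A)\le\tau)\le\delta$.*

**Proof.** The state will encode a vector of integer counters. Each decision is multiplied by a random tag, so that a fractional decision almost always destroys the encoding. The tags leave a residue in the counters. Further tagged decisions remove this residue and leave a smaller one, until only constantly many states are possible.

<u>Encoding.</u> Choose $m_0\ge7$ with $\sum_{m>m_0}4m^22^{-m}\le\delta/3$. Let $m_1$ be the least integer with $m_1\ge m_0$ and $2^{m_1}\ge6n/\delta$. Arrange coordinates $1,\dots,r$ into consecutive blocks $\mathcal B_{m_0},\dots,\mathcal B_{m_1}$ with $|\mathcal B_m|=m$, followed by one last coordinate $r$. Write $\mathbf 1_l$ for the $l$th unit vector. Set

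$$M=n+\sum_{m=m_0+1}^{m_1}m^2,\qquad A=\max\{2^{m_1},w_0,\dots,w_n\},\qquad\bar A=(M+1)A,\qquad B=9\bar A.$$

For $v\in\mathbb Z^r$ define

$$\langle v\rangle=\sum_{l=1}^rv_lB^{\,l+3rl^2}.$$

Let $\Lambda=\{\langle v\rangle:\|v\|_\infty\le\bar A\}$ and $\Gamma=\max\Lambda$. We use two facts.

- If a sum of distinct powers of $B$ has integer coefficients of absolute value below $B$, it vanishes only when all coefficients vanish. To see this, consider the lowest nonzero coefficient modulo $B$.
- The sum of the exponents for $l$ and $l'$ determines $l+l'$ and $l^2+l'^2$, and hence the unordered pair $\{l,l'\}$.

<u>The moves.</u> A *tagged move* with parameters $(g,m)$, where $g\in\mathbb Z^r$, proceeds as follows. The player chooses $u\in[0,1]$. A tag $\omega$ is drawn uniformly from the $2^m$ zero-one vectors supported on $\mathcal B_m$. The state then increases by $u\langle g+\omega\rangle$.

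Start at $z_1=\langle-w_0\mathbf 1_r\rangle$.

*Phase 1.* Take $j=1,\dots,n$ in order. If $j$ is random, add $\chi_j\langle w_j\mathbf 1_r\rangle$ for a fair coin $\chi_j$. If $j$ is controlled, make a tagged move with parameters $(w_j\mathbf 1_r,m_1)$.

*Phase 2.* For $m=m_1,m_1-1,\dots,m_0+1$, play a round of $m^2$ tagged moves. Their parameters are $(-2^i\mathbf 1_l,\,m-1)$ for $l\in\mathcal B_m$ and $0\le i<m$.

These moves form a walk. In Phase 2, $\langle g+\omega\rangle$ is always negative, because the tag lies in lower coordinates than $g$. In Phase 1 it is always positive, and we use $-u$ as the decision. For a coin, the decision interval is $\{0\}$ and $a_t=1$. Since $2^{m_1}=O(n)$, the construction has polynomial size.

Let $\mathcal A$ consist of the numbers $\langle v\rangle$ with $v$ supported on $\mathcal B_{m_0}$ and entries in $\{0,\dots,2^{m_0}-1\}$. Thus $\nu=2^{m_0^2}$. Put $\sigma_t=(3\Gamma)^{-t-1}$ and $\tau=\sigma_{M+1}$.

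<u>Proof of (i).</u> Follow a winning strategy in Phase 1. Coordinate $r$ ends at zero, and the counters in $\mathcal B_{m_1}$ are integers between $0$ and $n<2^{m_1}$.

In round $m$, choose as decisions the binary digits of the counters in $\mathcal B_m$. This clears those counters. The counters in $\mathcal B_{m-1}$ become integers between $0$ and $m^2$, and $m^2<2^{m-1}$ since $m\ge8$. The final state therefore lies in $\mathcal A$.

<u>Tags detect fractional decisions.</u> Consider a tagged move from any real state $z$ with decision $u$, and let $\sigma<1/(4\Gamma)$. We claim:

$$\text{if }\operatorname{dist}(u,\{0,1\})>2\sigma,\text{ then at most two tags give }\operatorname{dist}(z+u\langle g+\omega\rangle,\Lambda)\le\sigma.\tag{3}$$

Suppose three distinct tags $\omega,\omega',\omega''$ lead within $\sigma$ of $\Lambda$. Put $v=\omega'-\omega$ and $v'=\omega''-\omega$. Subtraction gives integer vectors $P,P'$, with entries at most $2\bar A$ in absolute value, such that

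$$|u\langle v\rangle-\langle P\rangle|\le2\sigma,\qquad|u\langle v'\rangle-\langle P'\rangle|\le2\sigma.$$

The integer $\langle P\rangle\langle v'\rangle-\langle P'\rangle\langle v\rangle$ has absolute value at most $4\sigma\Gamma<1$, so it is zero.

Regard the four vectors as linear forms in $r$ variables. The coefficients of the quadratic form $Pv'-P'v$ are at most $8\bar A<B$ in absolute value. By the two facts above, $Pv'=P'v$ as polynomials.

No three vertices of a cube are collinear, so $v$ and $v'$ are not proportional. Unique factorization gives $P=cv$ for a rational $c$. Some entry of $v$ is $\pm1$, so $c$ is an integer. Since $\langle v\rangle$ is a nonzero integer, $|u-c|\le2\sigma$. As $u\in[0,1]$ and $2\sigma<1$, we have $c\in\{0,1\}$. This proves (3).

<u>Proof of (ii).</u> Fix a strategy. For a tagged move $t$, let $\bar u_t$ be a bit nearest to its decision $u_t\in[0,1]$. Call the move *lucky* if

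$$|u_t-\bar u_t|>2\sigma_{t+1}\quad\text{and}\quad\operatorname{dist}(z_{t+1},\Lambda)\le\sigma_{t+1}.$$

The tag is drawn after the decision. By (3), the probability that some move is lucky is at most

$$2n2^{-m_1}+\sum_{m>m_0}m^2\cdot2\cdot2^{-(m-1)}\le2\delta/3.$$

Suppose no move is lucky and $z_{M+1}$ is within $\tau$ of $\langle v_{M+1}\rangle\in\mathcal A$. Define vectors $v_t$ backwards. For a tagged move let $v_t=v_{t+1}-\bar u_t(g_t+\omega_t)$, and for a coin let $v_t=v_{t+1}-\chi_tw_t\mathbf 1_r$. Then $\|v_t\|_\infty\le(M+2-t)A\le\bar A$.

We show by backward induction that $|z_t-\langle v_t\rangle|\le\sigma_t$. The step is immediate for a coin. For a tagged move, the bound at $t+1$ and the absence of luck give $|u_t-\bar u_t|\le2\sigma_{t+1}$. Hence

$$|z_t-\langle v_t\rangle|\le\sigma_{t+1}+2\sigma_{t+1}\Gamma\le\sigma_t.$$

At $t=1$ both numbers are integers, so they are equal, and therefore $v_1=-w_0\mathbf 1_r$. Coordinate $r$ of $v_{M+1}$ is zero. Consequently $\sum_jw_j\chi_j=w_0$, where $\chi_j=\bar u_j$ for controlled $j$.

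These rounded decisions form a randomized strategy for the subset sum game, since they do not depend on future coins. They win with probability at most $\delta/3$. Adding the probability of a lucky move proves (ii). ∎

The next lemma measures membership in $\mathcal A$ by the number of violated linear inequalities. A **form** is a function $z-a\cdot u-b$ of $(z,u)\in\mathbb R\times\mathbb R^N$ with all $a_i>0$.

**Lemma 5** *Let $\mathcal A,\nu,\tau$ be as in Proposition 1. Put $\bar e=\max\mathcal A$ and $\kappa=\tau/(5\nu(\bar e+1))$. Let*

$$(N,\mu_0,\mu_1)=\Big(1,\frac{\nu-1}{2\nu},\frac12\Big)\quad\text{or}\quad(N,\mu_0,\mu_1)=\Big(\nu,\frac1\nu,\frac2\nu\Big).$$

*In each case there are a box $U\subset\mathbb R^N$, two forms $\ell_1,\ell_2$, and a list of forms called tests, with the following properties.*

*(i) If $z\in\mathcal A$, some $u\in U$ gives $\ell_1=\ell_2=0$ and makes exactly a fraction $\mu_0$ of the tests negative.*

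*(ii) If $u\in U$ and $|\ell_1|,|\ell_2|\le\kappa$, at least a fraction $\mu_0$ of the tests are below $-\kappa$. If also $\operatorname{dist}(z,\mathcal A)>\tau$, the fraction is at least $\mu_1$.*

**Proof.** <u>Case 1:</u> $N=1$. Take $U=[0,\bar e]$ and $\ell_1=\ell_2=z-u$. Use the two tests $\ell_1\pm(u-e)/2$ for each $e\in\mathcal A$. Choosing $u=z$ gives (i).

For (ii), if $|z-e|>\tau$ then $|u-e|>4\kappa$, so one of the two tests for $e$ is below $-\kappa$. At most one $e$ lies within $\tau$ of $z$.

<u>Case 2:</u> $N=\nu$. Take $U=[0,1]^{\mathcal A}$ and

$$\ell_j=z+j-\sum_{e\in\mathcal A}(e+j)u_e,\qquad j=1,2.$$

The tests are $\ell_1-u_e$ for $e\in\mathcal A$. The unit vector at $e=z$ gives (i).

For (ii), note that $|\sum_eu_e-1|=|\ell_1-\ell_2|\le2\kappa$. Test $e$ is below $-\kappa$ whenever $u_e>2\kappa$. There is at least one such $e$, because $(2\nu+2)\kappa<1$. If there is only one, then $|u_e-1|\le2\nu\kappa$, and

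$$|z-e|=\Big|\ell_1+(e+1)(u_e-1)+\sum_{e'\ne e}(e'+1)u_{e'}\Big|\le\kappa+4\nu(\bar e+1)\kappa\le\tau.$$

This proves (ii). ∎

**Proof of Theorem 4.1.** Fix $\delta\in(0,1)$ and a small rational constant $q>0$. Take a game from Lemma 4 with parameter $\delta/3$, and apply Proposition 1 and Lemma 5.

Let the integer $Z$ bound $|z_t|$ on every play of the walk. Let it also bound $|b|+\sum_i|a_iu_i|$ for every move and form and every feasible $u$. Put

$$\Delta=4NZ,\qquad H=\frac1{q\kappa},\qquad T=M+2,\qquad x_1=(M+3)\Delta+z_1.$$

Take $k=1$, $c_t=0$ and $h_t(x)=H\operatorname{dist}(x,[0,C_t])$, where $C_t=(M+3)\Delta$ for $t\le M$ and $C_{M+1}=C_{M+2}=2\Delta$.

*Periods $1,\dots,M$.* One market is open, with demand $\Delta+a_tu_t+b_t$. As long as no order is placed, $x_t=(M+4-t)\Delta+z_t$ and no cost is incurred.

*Period $M+1$.* Write the inventory as $3\Delta+z$. The decision is $u\in U$. Each scenario is attached to a form $z-a\cdot u-b$, as follows.

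| Form | Probability | Total demand | Ending inventory |
|---|---|---|---|
| $\ell_j$, $j=1,2$ | $q$ each | $3\Delta+a\cdot u+b$ | $\ell_j$ |
| $\ell_j$, $j=1,2$ | $q$ each | $\Delta+a\cdot u+b$ | $2\Delta+\ell_j$ |
| a uniformly chosen test $\ell$ | $1-4q$ in total | $2\Delta+a\cdot u+b$ | $\Delta+\ell$ |

If no order has been placed, every form has absolute value at most $2Z\le\Delta$. The expected cost of this period is then $(|\ell_1|+|\ell_2|)/\kappa$.

*Period $M+2$.* The price is fixed and demand equals $\Delta$. After a test with value $\ell\ge0$ there is no cost. After a test with $\ell<0$, the firm either orders or pays $H|\ell|$.

These data satisfy the assumptions. Divide the constant term of total demand equally among the open markets. Market $i$ then has demand $a_iu_i+b_i$, which is positive by the choice of $\Delta$. Set

$$d_i=E\{a_i\}u_i+E\{b_i\},\qquad\alpha_i=\frac{a_i}{E\{a_i\}},\qquad\beta_i=b_i-\alpha_iE\{b_i\}.$$

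Then $\alpha_id_i+\beta_i=a_iu_i+b_i$, and the means are as in Assumption 1. With $p_i=1/d_i$, expected revenue is constant. Every period has a pair $(y,d)$ of zero cost, so the loss is the actual cost.

Suppose the game has value one. Follow Proposition 1(i) and Lemma 5(i), and in the last period order up to $\Delta$ if the inventory is lower. The only cost is this last order, so

$$V_1(x_1)\le\lambda_0:=\mu_0+2q.$$

For the converse, fix any policy. Let $Y$ be the indicator that at least one of the following occurs:

- an order is placed by period $M+1$;
- $\max_j|\ell_j|>\kappa$ in period $M+1$;
- a test with value below $-\kappa$ is drawn.

At the first such occurrence, the conditional expected cost is at least one. Hence

$$\text{loss}\ge E\{Y\}.\tag{4}$$

The policy defines a strategy for the walk: copy its decisions until the first order and continue arbitrarily. Given the history of the walk, the conditional probability that $Y=1$ is at least $(1-4q)\mu_0$, by Lemma 5(ii). It is at least $(1-4q)\mu_1$ if $\operatorname{dist}(z_{M+1},\mathcal A)>\tau$. When the game has value at most $\delta/3$, Proposition 1(ii) therefore gives

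$$E\{Y\}\ge\lambda_1:=(1-4q)\big(\mu_1-\delta(\mu_1-\mu_0)\big).\tag{5}$$

For (a), use $N=1$ and $\delta=1/2$. Then $\lambda_1>\lambda_0$ for small $q$. For (b), use $\delta=\varepsilon/2$ and $N=\nu$. Then $\lambda_1/\lambda_0\to2-\delta$ as $q\to0$. All these constants are independent of the game. ∎

## 5 General Demand Functions: The $(s,S,p)$ Policy

The hard instances hide information in the local minima of the loss-to-go function. We now show that all this information can be discarded at the cost of a single factor two over the whole horizon.

Let $F$ be lsc on a closed interval, with compact sublevel sets and a minimizer $S$. Its **quasiconvex envelope** is

$$\hat F(y)=\begin{cases}\min_{y'\le y}F(y'),&y\le S,\\ \min_{y'\ge y}F(y'),&y\ge S.\end{cases}$$

We have $\hat F\le F$, and $\hat F$ is nonincreasing up to $S$ and nondecreasing afterwards. Each sublevel set of $\hat F$ is the convex hull of the corresponding sublevel set of $F$. In particular $\hat F$ is lsc.

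**Theorem 5.1** *(a) Under Assumptions 1–3, there is an $(s,S,p)$ policy whose loss-to-go $J_t$ satisfies, for all $t$ and $x$,*

$$J_t(x)\le V_t(x)+\inf_yV_t(y)\le2V_t(x).$$

*(b) Fix $N$. For finite instances, one can compute an $(s,S,p)$ policy and a number $\hat v$ with $J_1(x_1)\le\hat v\le(2+\varepsilon)V_1(x_1)+\eta$. The running time is polynomial in $1/\varepsilon$ and the lengths of the instance and of $\eta$. The expected demands under this policy are piecewise linear in $y$, with polynomially many pieces.*

**Proof.** We treat both parts together. In (a), work on $\mathbb R$ and let $\varphi$ be the identity. In (b), work on the intervals $I_t$ and let $\varphi$ be the rounding map. Starting from $W_{T+1}=0$ and $m_{T+1}=0$, define

$$F_t=\mathcal P_tW_{t+1},\qquad Q_t=\varphi(\hat F_t),\qquad W_t=\mathcal OQ_t,\qquad m_t=\min Q_t.$$

If $W_{t+1}$ is nonnegative and lsc, then $F_t$ is lsc by Fatou's lemma and the compactness of $\mathcal D_t$. Its sublevel sets are compact by Assumption 3. Let $S_t$ minimize $F_t$, and let $s_t$ be the least $y$ with $Q_t(y)\le k+m_t$. Then

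$$W_t(x)=\begin{cases}k+m_t,&x<s_t,\\Q_t(x),&x\ge s_t.\end{cases}$$

Thus $W_t$ is nonnegative, lsc and quasiconvex, with minimum $m_t$. Consequently, whenever $x$ lies between $x'$ and $x''$, in either order,

$$W_t(x)+m_t\le\max\{W_t(x'),W_t(x'')\}+m_t\le W_t(x')+W_t(x'').\tag{6}$$

The policy orders according to $(s_t,S_t)$. To set prices at a level $y$, let $y'$ be the least point of $\{F_t\le Q_t(y)\}$ if $y\le S_t$, and the greatest point otherwise. Then $y=(1-\lambda)y'+\lambda S_t$ for some $\lambda\in[0,1]$. Let $d'$ and $d''$ attain $F_t(y')$ and $F_t(S_t)$, using a Borel selection. Choose

$$d=(1-\lambda)d'+\lambda d''.$$

We prove by backward induction that

$$J_t\le W_t+m_t.\tag{7}$$

Since $L_t$ is convex and nonnegative, $L_t(y,d)\le L_t(y',d')+L_t(S_t,d'')$. For every realization, $y-\xi_t(d)$ lies between $y'-\xi_t(d')$ and $S_t-\xi_t(d'')$. Applying (7) and (6) in period $t+1$ gives

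$$L_t(y,d)+E\{J_{t+1}(y-\xi_t(d))\}\le F_t(y')+F_t(S_t)\le Q_t(y)+m_t.$$

For $x\ge s_t$, take $y=x$ to obtain (7). For $x<s_t$, take $y=S_t$ to obtain $J_t(x)\le k+2m_t=W_t(x)+m_t$. This completes the induction.

In (a), monotonicity of the operators gives $W_t\le V_t$, and hence $m_t\le\inf V_t$.

In (b), $Q_t\le(1+\theta)F_t+\eta_0$, so Lemma 2 applies. Take $\hat v=2W_1(x_1)$. Each $Q_t$ is quasiconvex and takes polynomially many values, so $Q_t$ and $W_t$ have polynomially many steps. On each step of $Q_t$, on either side of $S_t$, the point $y'$ is constant and $d$ is affine in $y$. Appendix A gives the running time. ∎

Let $\rho_N$ be the infimum of the factors $\rho$ for which finite instances with at most $N$ markets are $\rho$-approximable. Theorems 3.1, 4.1 and 5.1 give the following.

**Corollary 1** *If $\mathrm P\ne\mathrm{PSPACE}$, then $1<\rho_1\le\rho_2\le\dots\le2$ and $\lim_{N\to\infty}\rho_N=2$. For additive demand, the corresponding infimum is one for every $N$.*

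## 6 Special Case: A Single Price

We return to the model of [2]. One might hope that nearly optimal policies have a short description, even if its parameters are hard to find. The next result excludes every description from which decisions can be evaluated efficiently. Here MA is the class of languages with polynomial size proofs that can be checked in randomized polynomial time. The equality $\mathrm{PSPACE}=\mathrm{MA}$ would collapse the polynomial hierarchy [1].

**Corollary 2** *There is a constant $\rho>1$ with the following property. Suppose every finite instance with $N=1$ has a policy of loss at most $\rho V_1(x_1)$ whose decisions are computed from the history by a Boolean circuit of polynomial size. Then $\mathrm{PSPACE}=\mathrm{MA}$. If such circuits can also be found in polynomial time, then $\mathrm{PSPACE}=\mathrm{BPP}$.*

**Proof.** Choose $1<\rho<\lambda_1/\lambda_0$ in Theorem 4.1(a). Given a circuit, simulate its policy, replacing infeasible outputs by fixed feasible decisions, and estimate $E\{Y\}$. If the game has value one, (4) gives $E\{Y\}\le\rho\lambda_0$ for a circuit as in the statement. In the other case, (5) gives $E\{Y\}\ge\lambda_1$ for every circuit. A constant number of simulations separates the cases with high probability. The circuit is supplied by the prover for the first claim and is computed for the second. ∎

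The hardness can also be stated in terms of profit. Setting $k$ to zero changes the optimal profit by at most $kT$. The exponent of $T$ in this trivial estimate cannot be improved efficiently.

**Corollary 3** *For every fixed $\gamma\in(0,1)$, it is PSPACE-hard to estimate the optimal profit of a finite instance with $N=1$ within $kT^{1-\gamma}$. This holds even for instances whose optimal loss would be zero if $k$ were zero.*

**Proof.** Take an instance from Theorem 4.1(a), with horizon $T_0$. By the last assertion of Lemma 4, choosing zero in every tagged move gives $z_{M+1}\le0$. Since $0\in\mathcal A$, orders in the last two periods then avoid all other costs. Both this policy and the policy for a game of value one end with inventory in $[0,2\Delta]$.

Place $n'$ copies in sequence. Translate the inventory scale of each copy, including its functions $h_t$, so that its translate of $[0,2\Delta]$ lies strictly above the initial level $o$ of the next copy. Between the two copies insert a period with deterministic demand, curve $d=1/p$, and a price range wide enough to sell down to $o$. Give this period the cost $H'|x-o|$, where $H'$ is the sum of the Lipschitz constants of all later inventory costs. These constants have polynomial length.

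The later loss-to-go is $H'$-Lipschitz. Hence the loss-to-go at the inserted period is always at least that of the next copy at $o$, with equality on the translate of $[0,2\Delta]$. The total optimal loss is therefore at most $n'\lambda_0$ in one case and at least $n'\lambda_1$ in the other. It would be zero with free orders.

Since $T\le n'(T_0+1)$, a polynomially large $n'$ gives $n'(\lambda_1-\lambda_0)>2T^{1-\gamma}$. Profit is a known constant minus loss, so the claim follows. ∎

## 7 Extensions and Concluding Remarks

For finite instances with a fixed number of markets, additive demand permits an approximation scheme, while general demand does not unless $\mathrm P=\mathrm{PSPACE}$. Thomas's policy, although not optimal, reaches the best factor that can be guaranteed for every such number of markets. We note three extensions.

- **Linear Demand Curves:** The results also hold for quadratic revenues. Compute a rational minimizer $(y^*,d^*)$ of $L_t$ by convex quadratic programming [12], and write $L_t=P+\sum_i\kappa_i(d_i-d_i^*)^2$ with $P$ convex and piecewise linear. First order optimality gives $P\ge0$. Interpolate each square at $d_i^*$ and at the points $d_i^*\pm\zeta(1+\theta)^j$. This raises it by at most a factor $(1+\theta)^2$ plus $\zeta^2$, and $\zeta$ may be exponentially small. Both algorithms then apply. For hardness, replace $d=1/p$ by a linear curve with prices so small that total revenue is negligible.

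- **Time Dependent Fixed Costs:** Theorems 3.1 and 5.1 never compare the fixed costs of different periods. They hold for arbitrary $k_t\ge0$.

- **Order Capacities:** Suppose that $y_t-x_t$ is bounded. Define $F_t(x)$ by minimizing over both feasible $y$ and $d$, including the fixed cost, and let $W_t=\varphi(\hat F_t)$. Interpolate both decisions as in Theorem 5.1. The resulting order is feasible, and it is positive only if one of the two original orders is positive. Hence (7) still holds. The computation in Appendix A has one more variable. The factor $2+\varepsilon$ is therefore achievable, although the policy need not have the $(s,S,p)$ form.

Several limitations remain. The constant obtained for a single price is very close to one, and the number of markets used to approach two is very large. The exact value of $\rho_1$ is open. Large numbers are essential to our reduction, because a grid gives any inverse polynomial additive accuracy when ranges and slopes are polynomially bounded. Finally, we do not know whether the hardness persists for stationary data or for purely multiplicative demand.

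## 8 Appendix A

**Proof of Lemma 1.** Let $\Phi(y,d)=L_t(y,d)+E\{W(y-\xi_t(d))\}$ on $I_t\times\mathcal D_t$. Consider the following hyperplanes:

- the facets of this box;
- those on which $d_i$ is a breakpoint of $R_{ti}$;
- for each scenario, those on which $y-\xi_t(d)$ is a breakpoint of $h_t$ or $W$.

The dimension is fixed, so the arrangement has polynomially many faces, which can be listed in polynomial time [15]. The function $\Phi$ is lsc, and it is affine on each relatively open face.

For fixed $y$, the minimum over $d$ is attained at a vertex of the sliced arrangement. Indeed, on the boundary of a face, $\Phi$ is at most the affine extension from that face. Such a vertex lies on a face of dimension at most one in the full arrangement.

Thus $\mathcal P_tW$ is the lower envelope of polynomially many points and segments, each carrying its decision $d$. This envelope, its minimum over $[x,\infty)\cap I_t$, and $\mathcal O\mathcal P_tW$ are found by intersecting segments and sorting. Minimization over these compact sets preserves lower semicontinuity. ∎

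**Lengths of numbers.** The normals of the hyperplanes come from the instance alone, as do the gradients of $\Phi$, because $W$ is a step function. Hence the determinants defining vertices, the slopes of segments, and the differences of these slopes all belong to one list of polynomially many rationals. This list depends only on the instance.

In one period of either algorithm, every new breakpoint or function value is obtained from old breakpoints, old values, rounding levels and data. The operations are additions, subtractions, and a bounded number of nested multiplications or divisions by data and by members of this list. A common denominator therefore grows by at most a fixed integer factor of polynomial length per period.

Only polynomially many rounding levels occur, and they have a common denominator of polynomial length. Magnitudes are bounded through $I_t$ and Lemma 2. All numbers thus have polynomial length throughout the $T$ periods.

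## 9 Appendix B

**Proof of Lemma 4.** We use Shamir's theorem [19], which builds on Lund et al. [16], in the following form (see [1, Chapter 8]). For every language in PSPACE and every fixed $\delta>0$, there is an interactive proof of polynomial length in which the verifier sends only fair coins and then applies a deterministic polynomial time test to the transcript. For inputs in the language, some prover is accepted with probability one. For other inputs, every prover is accepted with probability at most $\delta$.

Pad the messages to fixed lengths. Make the verifier's bits random and the prover's bits controlled. Write the final test as a circuit of NAND gates. For each gate, with inputs $a$ and $b$, append two controlled bits $g,g'$ after the transcript and impose

$$a+b+2g+g'=3.$$

This equation has a unique solution in bits $g,g'$, and in that solution $g$ is the NAND of $a$ and $b$. Impose also $g=1$ for the output gate. The system can be satisfied exactly when the transcript is accepted.

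Each left side lies between $0$ and $5$. Multiplying the equations by distinct powers of $6$ and adding them gives one equivalent equation $\sum_jw_j\chi_j=w_0$. Bits of weight zero may be deleted. The value of the resulting game is the largest acceptance probability.

Random bits contribute at most $2$ to each gate equation and nothing to the output equation. Their weights therefore sum to at most $w_0$. ∎

## References

[1] Arora, S. and B. Barak. 2009. *Computational Complexity: A Modern Approach*. Cambridge University Press.

[2] Chen, X. and D. Simchi-Levi. 2004. Coordinating inventory control and pricing strategies with random demand and fixed ordering cost: the finite horizon case. *Operations Research*, **52**, pp. 887–896. Numbering follows the MIT working paper of April 2002.

[3] Chen, X. and D. Simchi-Levi. 2004. Coordinating inventory control and pricing strategies with random demand and fixed ordering cost: the infinite horizon case. *Mathematics of Operations Research*, **29**, pp. 698–723.

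[4] Federgruen, A. and A. Heching. 1999. Combined pricing and inventory control under uncertainty. *Operations Research*, **47**, pp. 454–475.

[5] Haase, C. and S. Kiefer. 2015. The odds of staying on budget. *Proceedings of ICALP 2015*, Springer.

[6] Halman, N., D. Klabjan, C.-L. Li, J. Orlin and D. Simchi-Levi. 2014. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics*, **28**, pp. 1725–1796.

[7] Halman, N., D. Klabjan, M. Mostagir, J. Orlin and D. Simchi-Levi. 2009. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research*, **34**, pp. 674–685.

[8] Halman, N. and G. Nannicini. 2018. Toward breaking the curse of dimensionality: an FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. arXiv:1811.11680.

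[9] Halman, N., J. Orlin and D. Simchi-Levi. 2012. Approximating the nonlinear newsvendor and single-item stochastic lot-sizing problems when data is given by an oracle. *Operations Research*, **60**, pp. 429–446.

[10] Hu, P., Y. Lu and M. Song. 2019. Joint pricing and inventory control with fixed and convex/concave variable production costs. *Production and Operations Management*, **28**, pp. 847–877.

[11] Huh, W. T. and G. Janakiraman. 2008. $(s,S)$ optimality in joint inventory-pricing control: an alternate approach. *Operations Research*, **56**, pp. 783–790.

[12] Kozlov, M. K., S. P. Tarasov and L. G. Khachiyan. 1980. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, **20**, No. 5, pp. 223–228.

[13] Levi, R. and C. Shi. 2013. Approximation algorithms for the stochastic lot-sizing problem with order lead times. *Operations Research*, **61**, pp. 593–602.

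[14] Lu, Y., M. Song and Y. Yang. 2016. Joint inventory and pricing coordination with incomplete demand information. *Production and Operations Management*, **25**, pp. 701–718.

[15] Edelsbrunner, H. 1987. *Algorithms in Combinatorial Geometry*. Springer.

[16] Lund, C., L. Fortnow, H. Karloff and N. Nisan. 1992. Algebraic methods for interactive proof systems. *Journal of the ACM*, **39**, pp. 859–868.

[17] Papadimitriou, C. H. 1985. Games against nature. *Journal of Computer and System Sciences*, **31**, pp. 288–301.

[18] Scarf, H. 1960. The optimality of $(S,s)$ policies in the dynamic inventory problem. In *Mathematical Methods in the Social Sciences*, Stanford University Press.

[19] Shamir, A. 1992. IP = PSPACE. *Journal of the ACM*, **39**, pp. 869–877.

[20] Shi, C., H. Zhang, X. Chao and R. Levi. 2014. Approximation algorithms for capacitated stochastic inventory systems with setup costs. *Naval Research Logistics*, **61**, pp. 304–319.

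[21] Thomas, L. J. 1974. Price and production decisions with random demand. *Operations Research*, **22**, pp. 513–518.

[22] Veinott, A. F. 1966. On the optimality of $(s,S)$ inventory policies: new conditions and a new proof. *SIAM Journal on Applied Mathematics*, **14**, pp. 1067–1083.
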